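\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem*{proposition*}{Proposition}
\newtheorem*{lemma*}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\MI}{\mathsf I}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{Finding the core variables in principal components analysis\\ without a search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the selection of a few original variables from which the others, and hence the principal components, are recovered by nonparametric regression. We analyze a procedure that adds one variable at a time, drawn with probability proportional to its unexplained variance. For every distribution with a finite fourth moment and every fixed $\gamma>0$, about $m^{1+\gamma}$ variables chosen in this way come within a constant factor of the smallest error that $m$ variables attain stably under perturbations. The bound does not involve the dimension. For data near a model with $k$ independent hidden factors that interact in groups of size $D$, about $k/\eps$ variables reduce the error to $1+\eps$ times the noise, although linear methods may need order $k^D$. Here ``about'' hides logarithmic factors, including one for the target precision. For noiseless categorical factors we find the exact order of the number of variables needed.
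\end{abstract}

\section{Introduction}

Principal components analysis (PCA) summarizes $p$ variables by a few linear combinations. Each combination usually involves every variable, so the summary is hard to read and saves no measurements. One would like to know how many of the original variables carry the same information, and how to find them.

For linear relationships both questions are well understood. \citet{M84} proposed to minimize the residual variance of the linear regression on the retained variables, and \citet{SH23} showed that this is the column subset selection problem of numerical analysis. \citet{GS12} proved that for $m\ge r$ some $m$ variables leave at most $(m+1)/(m+1-r)$ times the residual variance of $r$ principal components. \citet{DRVW06} introduced adaptive sampling, which draws variables in proportion to their linear residual variances. Its one-at-a-time form, randomly pivoted Cholesky, was analyzed by \citet{CETW25} and \citet{E26}.

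\citet{GG13}, building on \citet{FJS08}, allowed nonlinear relationships. They ``blind'' each discarded variable, replacing it by its conditional expectation given the retained ones, and compare the principal components before and after. They proved that the best subset is estimated consistently, and suggested genetic or stepwise heuristics to look for it. Their simulations are judged on the premise that one variable per hidden factor should be kept. Later nonlinear proposals include the neural method of \citet{BAZ19} and the Gram--Schmidt method of \citet{YRS23}, which works with a prescribed family of functions.

We know of no nonlinear counterpart to the linear guarantees, and there are reasons to doubt that one exists. \citet{CV77} showed that in classification only exhaustive search is sure to find the best subset. The closest positive result we know is the pinning lemma of \citet{Mo08} and \citet{RT12}. Its proof shows that, for bounded variables, a uniform random choice of $d$ variables loses $O(H/d)$ per coordinate against any summary of entropy $H$. This error is additive. It says nothing when the unexplained variance is small compared with the ranges of the variables, or is concentrated on rare events.

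We show that adaptive sampling, with conditional expectations in place of linear regressions, has a multiplicative guarantee for essentially every distribution (Theorem \ref{main}). The benchmark is the error of the best subset, with one proviso: a low error counts only if small perturbations of the data cannot destroy it. This is in the spirit of the stable instances of \citet{BL12}, and some such proviso is necessary. We then show that in two classes of nonlinear factor models the premise of one variable per factor is right up to logarithms, under arbitrary noise (Theorem \ref{factor}). For noiseless categorical factors we determine the power of the logarithm (Theorem \ref{sharp}).

Besides the pinning argument, our proofs use the weighted entropy of \citet{BG68}. For the factor models we borrow the mild random restrictions that \citet{LWZ20} used to compress decision lists, and the vote over sets with a common kernel that \citet{AS23} used for Reed--Muller codes. A worst-case relative of Theorem \ref{sharp} is the theory of non-redundancy \citep{BG25}, where the corresponding size can be of order $k^D$.

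Section 2 defines the procedure and states the results. Section 3 gives examples and lower bounds, and Section 4 concludes. All theorems are proved in the Appendix.

\section{The method: Definitions and properties}

\subsection{Population version}

Let $X=(X[1],\dots,X[p])$ have covariance matrix $\Sigma$ and total variance $\tau=\tr\Sigma>0$. We write $|\cdot|$ for the Euclidean norm, $\|U\|_q=(\E|U|^q)^{1/q}$ and $\|U\|=\|U\|_2$. For $I\subset\{1,\dots,p\}$, the blinded vector is $Y^I=\E(X\mid X[I])$, and the unexplained variances are
\[
\cE_j(I)=\|X[j]-Y^I[j]\|^2,\qquad \cE(I)=\sum_j\cE_j(I)=\tr(\Sigma-\Sigma_{Y^I}).
\]

\noindent\textbf{Residual sampling.} Start from $I_0=\emptyset$. Given $I_d$, obtain $I_{d+1}$ by adding the index $j$ with probability $\cE_j(I_d)/\cE(I_d)$. If $\cE(I_d)=0$, add nothing.

\medskip
The procedure has no tuning parameter and uses no model. It examines $d$ subsets in order to choose $d$ variables.

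\bigskip
\noindent\textbf{Arbitrary distributions}

The error of the best subset of size $m$ is
\[
e_m(X)=\min_{|J|\le m}\|X-\E(X\mid X[J])\|.
\]
It is not a continuous function of the distribution (Example 1). For $K\ge1$ we define the \emph{stable error}
\begin{equation}\label{stable}
\eta_{m,K}(X)=\sup_{X'}\big\{e_m(X')-K\|X'-X\|\big\},
\end{equation}
where $X'$ ranges over the square integrable vectors defined jointly with $X$. The best subset is allowed to change with $X'$. Thus $\eta_{m,K}$ is the smallest upper bound on $e_m$ that is $K$-Lipschitz in the quadratic Wasserstein distance. It decreases to $e_m$ as $K\to\infty$, because Lipschitz regression functions are dense in $L^2$.

\begin{thm}\label{main}
Let $R=\|X-\E X\|_4<\infty$, let $m,L\ge1$ be integers, let $K\ge1$, and put $A=(2K+2)^L$. Let $\eta\in(0,R]$ satisfy $\eta\ge\eta_{m,K}(X)$. Then the expected number of variables that residual sampling draws before reaching
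\[
\sqrt{\cE(I)}\le 20A\,\eta
\]
is at most
\[
C\,LA^2\,m^{1+1/L}\log^2\frac{2m(K+1)R}{\eta},
\]
where $C$ is a universal constant.
\end{thm}

\noindent\textbf{Remark.} The theorem turns existence results into guarantees for one fixed procedure. Let $Z$ be any random signal. Suppose that some method, possibly knowing the model and searching all subsets, achieves $e_m(X')\le K\|X'-Z\|$ for every noisy version $X'$ of $Z$. Then $\eta_{m,K}(X)\le K\|X-Z\|$ by the triangle inequality. So for fixed $K$ and $L$, residual sampling also comes within a constant factor of the noise, with $m^{1+1/L}$ variables up to logarithms.

\bigskip
\noindent\textbf{Hidden factors}

In the next two models $V_1,\dots,V_k$ are independent, and each $S_j\subset\{1,\dots,k\}$ has at most $D$ elements.

\medskip
\noindent\textbf{Assumption H1.} Each $V_b$ takes finitely many values, each with probability at least $\beta$, where $0<\beta\le1/2$. Moreover
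\[
Z[j]=f_j(V_{S_j})+(\Gamma U)[j].
\]
Here the $f_j$ are arbitrary real functions, $\Gamma$ is any $p\times r$ matrix, and $U$ is any square integrable vector, possibly dependent on $V$.

\medskip
\noindent\textbf{Assumption H2.} The $V_b$ are standard normal, $r=0$, each $S_j$ is nonempty, and
\[
Z[j]=f_j(V)=g_j\big((\operatorname{sign}V_b)_{b\in S_j}\big)\prod_{b\in S_j}|V_b|^{n_{jb}}.
\]
Here the $g_j$ are arbitrary and the $n_{jb}$ are positive integers with $\sum_b n_{jb}\le D$.

\medskip
H1 adds arbitrary interactions of categorical factors to the linear factor model. H2 contains the signals $V_1,|V_1|,V_2,V_1V_2$ of the first simulation of \citet{GG13}.

\begin{thm}\label{factor}
Let $Z$ satisfy H1 or H2. Let $X$ be any square integrable vector defined jointly with $Z$, and put $\sigma=\|X-Z\|$. Let $\eps,\delta\in(0,1/2]$ and
\[
d\ \ge\ C\,\frac{k+r}{\eps}\,\log^{\nu}\frac{k+r}{\eps\delta},
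\]
where $\nu=D+4$ under H1, $\nu=4D+4$ under H2, and $C$ depends only on $D$ and, under H1, on $\beta$. Then with probability at least $1-\delta$,
\begin{equation}\label{goal}
\cE(I_d)\le(1+\eps)\sigma^2+\delta\tau .
\end{equation}
\end{thm}

The noise $X-Z$ may be heteroscedastic, heavy tailed and dependent on the factors. The bound on $d$ depends neither on $p$ nor on the scales of the variables. Without noise, the logarithm can be determined exactly.

\begin{thm}\label{sharp}
Let $X$ itself satisfy H1 with $r=0$, and let $\delta\in(0,1/2]$. Starting from $I=\emptyset$, keep adding any $j$ with $\cE_j(I)>\delta\Var X[j]$. This stops after at most
\[
C(D,\beta)\,k\log^{D-1}(1/\delta)
\]
steps. Conversely, for $D\ge2$ and $2^{-k}\le\delta\le2^{-2D-1}$ there is such an $X$, with $\beta=1/2$, for which $\cE(I)\le\delta\tau$ forces $|I|\ge c(D)\,k\log^{D-1}(1/\delta)$, where $c(D)>0$.
\end{thm}

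\bigskip
\noindent\textbf{Principal components}

Let $\alpha^i$ and $\alpha^i(I)$ be unit eigenvectors for the $i$-th largest eigenvalues of $\Sigma$ and $\Sigma_{Y^I}$, with signs chosen to make their inner product nonnegative. The objective of \citet{GG13} is $h^i(I)=|\alpha^i-\alpha^i(I)|^2$. Let $\gamma_i$ be the distance from the $i$-th eigenvalue of $\Sigma$ to the other $p-1$ eigenvalues. Each bound on $\cE$ above controls all these objectives at once.

\begin{prop}\label{angles}
If $I'$ is obtained from $I$ by $d$ further steps of residual sampling, then
\[
\E\max_i\gamma_i^2\,h^i(I')\le 8\,\cE(I)^2/d .
\]
\end{prop}

\subsection{Empirical version}

Given an i.i.d.\ sample, we fit the regression of $X[j]$ on $X[I]$ on one half and average its squared errors on the other. With a universally consistent estimator \citep{S77}, this average converges in probability to $\cE_j(I)$. There are finitely many pairs $(j,I)$, so the estimated sampling probabilities converge at every $I$ with $\cE(I)>0$. Hence the law of the selected sequence converges, up to the time at which $\cE$ reaches any fixed positive level. Theorems \ref{main} and \ref{factor} therefore hold for the empirical procedure in the limit of large samples. We claim no rate in the sample size, since the regressions remain subject to the curse of dimensionality.

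\section{Some examples}

\subsection{Example 1. Stable and unstable subsets}

Let $V,W$ be independent and uniform on $\{0,\dots,n-1\}$. Let $X$ consist of the $n$ indicators of the values of $V$, together with $\zeta W$ and $\zeta\cdot((V+W)\bmod n)$. The last two variables determine everything, so $e_2(X)=0$ for every $\zeta>0$. For $\zeta=0$, however, $e_m(X)^2=1-(m+1)/n$ when $m<n$.

As $\zeta\to0$, the first $n/2$ draws of residual sampling are indicators with probability tending to one. Greedy forward selection does no better, since neither small variable alone says anything about $V$. So $\eta_{m,K}$ cannot be replaced by $e_m$ in Theorem \ref{main}.

Redundancy, on the other hand, produces stability. Let $Z$ take values in a compact set $\mathcal M$. Suppose that the variables split into $g$ groups $J$ of size at most $m$, each satisfying
\[
|z-z'|^2\le\kappa^2g\,|z[J]-z'[J]|^2\qquad\text{for all }z,z'\in\mathcal M.
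\]
For any $X'$, some group carries at most a fraction $1/g$ of $\|X'-Z\|^2$. The point of $\mathcal M$ nearest to $X'$ on that group is within $2\kappa\|X'-Z\|$ of $Z$ in $L^2$. The Remark thus applies with $K=1+2\kappa$, whatever the shape of $\mathcal M$.

The stable error is also never much worse than PCA. If $\lambda^1\ge\lambda^2\ge\cdots$ are the eigenvalues of $\Sigma$, then $(\sum_{i>r}\lambda^i)^{1/2}$ is a $1$-Lipschitz function of $X$. So the bound of \citet{GS12} gives $\eta_{2r,\sqrt2}(X)^2\le2\sum_{i>r}\lambda^i$.

\subsection{Example 2. Interactions}

The $\binom kD$ products of $D$ out of $k$ independent symmetric signs satisfy H1 and have identity covariance matrix. Any linear reconstruction from $d$ variables or $d$ principal components leaves variance at least $\binom kD-d$. Theorem \ref{factor} needs only about $k$ variables.

We now prove the lower bound in Theorem \ref{sharp}. Let $n$ be the largest integer with $2^{-n}>\delta$, so that $2D\le n\le k$. Form $\lfloor k/n\rfloor$ disjoint blocks of $n$ fair $\{0,1\}$ factors. Take as variables all the products of $D$ factors from one block. Then $p=\lfloor k/n\rfloor\binom nD$ and $\tau\le p/4$.

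Consider the product over a set $S$. The configuration of its block that is $1$ exactly on $S$ and the zero configuration each have probability $2^{-n}$, and no other variable distinguishes them. So each omitted variable has $\cE_j(I)\ge2^{-n-1}$. If $|I|\le p/2$, then $\cE(I)\ge2^{-n}\tau>\delta\tau$. Finally, $p\ge c(D)kn^{D-1}$.

This example also shows that the term $\delta\tau$ in \eqref{goal} cannot be dropped. With one block of size $k$, exact reconstruction requires all $\binom kD$ variables.

\subsection{Example 3. Noisy copies}

Let $V_1,\dots,V_k$ be independent symmetric signs. For $i\le n$ and $0<a\le1$, let $X[b,i]=V_b+\xi_{bi}/\sqrt a$, with independent standard normal $\xi_{bi}$. Then $\sigma^2=kn/a$ and $\tau\le2\sigma^2$.

If $|I|\le k/(2a)$, at least half of the factors are observed with total signal-to-noise ratio at most one. Their mean conditional variance is at least a universal $c_0>0$. Hence
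\[
\cE(I)\ge(1+c_0a/2-o(1))\,\sigma^2\qquad\text{as }n\to\infty.
\]
Taking $a=8\eps/c_0$ and $\delta\le\eps\le c_0/8$ shows that the factor $k/\eps$ in Theorem \ref{factor} is necessary for every selection method.

\section{Conclusions}

Nonparametric variable selection does not require a search over subsets, unless the advantage of the best subset disappears under small perturbations. Drawing variables in proportion to their unexplained variance competes with the stable optimum in any dimension. In the two factor models, the same rule reaches the noise level with a number of variables that is optimal up to logarithms.

We do not know whether the exponent $1+1/L$ in Theorem \ref{main} can be lowered to $1$ while keeping a constant factor in the error. The powers of the logarithm in Theorem \ref{factor} are not optimized.

\section*{Appendix: Proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

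We write $I+j$ for $I\cup\{j\}$. Entropy $H$, mutual information $\MI$ and relative entropy $\mathrm{KL}$ are in nats. For a set function $\Phi$, let
\[
\cG\Phi(I)=\sum_j\frac{\cE_j(I)}{\cE(I)}\{\Phi(I)-\Phi(I+j)\}
\]
be its expected decrease in one step, with $\cG\Phi(I)=0$ if $\cE(I)=0$. The draws are independent of $X$, so the current set can always be treated as fixed.

\subsection*{Proof of Theorem \ref{main}}

Put $K_1=K+1$ and $\Lambda=\log(2mK_1R/\eta)$, and discard constant coordinates. By \eqref{stable} and the triangle inequality, for every $X'$ there are a set $J$ with $|J|\le m$ and a function $\psi$ such that
\begin{equation}\label{S}
\|X-\psi(X'[J])\|\le\eta+K_1\|X'-X\|.
\end{equation}

Suppose that the current set $I^0$ has $\rho:=\sqrt{\cE(I^0)}>20A\eta$. We show that $\cE$ falls to $\rho^2/2$ within $CLA^2m^{1+1/L}\Lambda$ further steps in expectation. Since $\cE(\emptyset)\le R^2$, at most $C\Lambda$ such halvings are needed, and the theorem follows.

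The idea is to learn the variables under a capped loss and to raise the cap in $L$ stages. At each stage \eqref{S} supplies a short message that nearly determines $X$. Once new variables reveal little about that message, the loss with the next cap must be small.

\medskip
\noindent\emph{Step 1: the capped loss.} Define the positive integer weight
\[
w=1+\lfloor|X-Y^{I^0}|^2/\rho^2\rfloor.
\]
It is a function of $X$, with $\E w\le2$ and $\|w\|\le1+4R^2/\rho^2\le2R^2/\eta^2$.

For $I\supset I^0$, let $X^*$ be a conditionally independent copy of $X$ given $X[I]$, and let $\Delta=X-X^*$. Then $\E\Delta[j]^2=2\cE_j(I)$. Put
\[
c_j(B,I)^2=\E\min\{\Delta[j]^2,\ B\cE_j(I)w\},\qquad c(B,I)^2=\sum_jc_j(B,I)^2 .
\]
Let $B_i=(16m)^{i/L}$ for $0\le i\le L$. Stage $i$ starts at $I^{i-1}$ and ends at a set $I^i$ defined in Step 3. We write $s_0=0$ and $s_i=c(B_i,I^i)$ for $i\ge1$.

\medskip
\noindent\emph{Step 2: the message of stage $i$.} Round $X[j]$ to the nearest point $Q[j]$ of the grid $\E X[j]+h_j\mathbb Z$, where $h_j=\eta\sqrt{\Var X[j]}/(K_1R)$. Then $\|Q-X\|\le\eta/K_1$. Label the grid points $1,2,\dots$ in order of distance from $\E X[j]$. The label of $Q[j]$ has $L^2$ norm at most $4K_1R/\eta$.

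Suppose first that $i\ge2$, and write $I=I^{i-1}$ and $B=B_{i-1}$. Represent $X^*[j]$ as a function of $X[I]$ and an independent seed. Fixing a suitable value of the seed gives a function $g_j$ of $X[I]$ with
\[
\E\min\{(X[j]-g_j)^2,\ B\cE_j(I)w\}\le c_j(B,I)^2\le2\cE_j(I).
\]
If $\cE_j(I)=0$, take $g_j=X[j]$. Let $F_j$ be the event $(X[j]-g_j)^2>B\cE_j(I)w$. For $i=1$, let $F_j$ be the sure event. In all cases
\begin{equation}\label{miss}
\E(w\mathbf 1_{F_j})\le2/B_{i-1}.
\end{equation}

Let $X'[j]$ equal $Q[j]$ on $F_j$ and $g_j$ elsewhere. Then $\|X'-X\|\le s_{i-1}+\eta/K_1$. So \eqref{S} gives a set $J$ and a vector $\hat X=\psi(X'[J])$ with
\begin{equation}\label{hat}
\|X-\hat X\|\le2\eta+K_1s_{i-1}.
\end{equation}
Let $N_j$ be the label of $Q[j]$ on $F_j$, and $0$ elsewhere. The message is the discrete variable $M=(w,(N_j)_{j\in J})$. It is a function of $X$, and $\hat X$ is a function of $(M,X[I^{i-1}])$.

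\medskip
\noindent\emph{Step 3: the length of stage $i$.} Consider the weighted entropy
\[
\Phi(I)=\E\Big[w\log\frac1{\mathbb P(M\mid X[I])}\Big]\ge0 ,
\]
where $\mathbb P(M\mid X[I])$ is the conditional probability of the realized message. As $w$ is a function of $M$ and $x\log(1/x)$ is concave, $\Phi$ decreases when $I$ grows.

Let $u$ be the probability measure with density $w/\E w$ with respect to $\mathbb P$. Since $1/\mathbb P(M)\le w/u(M)$, subadditivity of entropy gives
\[
\Phi(\emptyset)\le2\Big\{\E_u\log w+H_u(w)+\sum_{j\in J}H_u(N_j)\Big\}.
\]
By Cauchy--Schwarz, $\E_uw$ and $\E_uN_j$ are at most $\mu=8(K_1R/\eta)^4$.

A positive integer variable with mean $x$ has entropy at most $\log(ex)$. Hence a nonnegative integer variable with mean at most $\mu$, nonzero with probability $\pi$, has entropy at most $\pi\log(e^2\mu/\pi^2)$. This bound increases with $\pi\in(0,1]$. By \eqref{miss}, $u(N_j\neq0)\le\min(1,2/B_{i-1})$. Using $B_{i-1}\le16m$, we obtain
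\[
\Phi(I^{i-1})\le\Phi(\emptyset)\le C\Lambda m/B_{i-1}.
\]

Let $I^i$ be the first set, from $I^{i-1}$ onwards, at which $\cG\Phi\le1/(16A^2B_i)$. Every earlier step lowers $\Phi$ by more than this amount in expectation. So the expected length of the stage is at most
\[
16A^2B_i\,\Phi(I^{i-1})\le CA^2m^{1+1/L}\Lambda.
\]

\medskip
\noindent\emph{Step 4: the loss at the end of stage $i$.} Let $I=I^i$ and fix $j$. Given $(M,X[I])$, let $P$ and $P^*$ be the laws of $X[j]$ and $X^*[j]$. The latter is the law of $X[j]$ given $X[I]$ alone. By Bayes' formula,
\[
\Phi(I)-\Phi(I+j)=\E[w\,\mathrm{KL}(P\|P^*)].
\]
For any function $0\le\phi\le a$, the triangle inequality and $\int(\sqrt{dP}-\sqrt{dP^*})^2\le\mathrm{KL}(P\|P^*)$ give
\[
\|\phi\|_{L^2(P^*)}\le\|\phi\|_{L^2(P)}+a\sqrt{\mathrm{KL}(P\|P^*)}.
\]
Apply this with $a^2=B_i\cE_j(I)w$ and $\phi(x)=\min(|x-\hat X[j]|,a)$, both of which are determined by $(M,X[I])$. Since $\min(|\Delta[j]|,a)\le\phi(X[j])+\phi(X^*[j])$, Minkowski's inequality yields
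\[
c_j(B_i,I)\le2\|X[j]-\hat X[j]\|+\sqrt{B_i\cE_j(I)\{\Phi(I)-\Phi(I+j)\}} .
\]
Take the Euclidean norm over $j$, and use \eqref{hat} and the stopping rule:
\[
s_i\le2\|X-\hat X\|+\sqrt{B_i\,\cE(I)\,\cG\Phi(I)}\le2K_1s_{i-1}+4\eta+\frac{\rho}{4A}.
\]
Summing the geometric series gives
\begin{equation}\label{sL}
2K_1s_L\le2A\Big(4\eta+\frac\rho{4A}\Big)=8A\eta+\frac\rho2 .
\end{equation}

\medskip
\noindent\emph{Step 5: removing the cap.} Let $I=I^L$, and suppose that $\cE(I)>\rho^2/2$. Let $w^*$ be the weight evaluated at $X^*$, and put $\bar w=\max(w,w^*)$. The vectors $X$ and $X^*$ share the same $Y^{I^0}$, so $|\Delta|^2\le4\rho^2\bar w$.

Let $G_j$ be the event $\Delta[j]^2>16m\,\cE_j(I)\bar w$. Then $\E(\bar w\mathbf 1_{G_j})\le1/(8m)$. Let $X'[j]$ equal $X[j]$ on $G_j$ and $(X[j]+X^*[j])/2$ elsewhere. By exchangeability of $(X,X^*)$,
\[
\|X'-X\|^2\le\tfrac14\sum_j\E\min\{\Delta[j]^2,\ B_L\cE_j(I)\bar w\}\le s_L^2/2 .
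\]

Take $J$ and $\psi$ from \eqref{S}, and let $G=\bigcup_{j\in J}G_j$. Then $\E(|\Delta|^2\mathbf 1_G)\le\rho^2/2$. Exchanging $X$ and $X^*$ preserves $G$, and outside $G$ it preserves $X'[J]$. Writing $\psi=\psi(X'[J])$, we get
\begin{align*}
\|X-\psi\|^2&\ge\tfrac12\E\big[(|X-\psi|^2+|X^*-\psi|^2)\mathbf 1_{G^c}\big]\\
&\ge\tfrac14\E(|\Delta|^2\mathbf 1_{G^c})\ge\tfrac14\{2\cE(I)-\rho^2/2\}>\rho^2/8 .
\end{align*}
Together with \eqref{S} and \eqref{sL}, this gives
\[
\rho<3\eta+2K_1s_L\le3\eta+8A\eta+\rho/2.
\]
As $A\ge2$, it follows that $\rho<19A\eta$, a contradiction. So the $L$ stages halve $\cE$. \qed

\subsection*{Proof of Theorem \ref{factor}}

If $\sigma^2\ge\tau$ there is nothing to prove. We therefore assume $\sigma^2<\tau$, so that $\|Z-\E Z\|^2\le4\tau$.

Below, $\xi$ denotes independent standard Gaussian noise. For square integrable $N$, \citet{GSV05} proved that the derivative of $\MI(N;\sqrt\theta N+\xi)$ in $\theta$ is half the minimum mean squared error. That error decreases in $\theta$, so for $O=N+\sqrt t\,\xi$,
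\begin{equation}\label{gsv}
\|N-\E(N\mid O)\|^2\le2t\,\MI(N;O)\le\|N-\E N\|^2 .
\end{equation}

We first reduce variable selection to a denoising problem.

\begin{proposition*}
Let $\Pi$ be an orthogonal projection of rank at most $r$, and let $N=(\mathrm{Id}-\Pi)(Z-\E Z)$. Let $q\ge2$ be an integer, let $\ell\ge1$, and let $s>0$ satisfy $s^2\ge\sum_j\|N[j]\|_q^2$. Suppose that for each $t\in[2^{-q}s^2,s^2]$ some randomized estimator $\hat N$, based on $N+\sqrt t\,\xi$, satisfies
\begin{equation}\label{den}
\sum_j\|\hat N[j]-N[j]\|_q^2\le\ell t .
\end{equation}
If $2^q\ge2^{14}\ell s^2/(\eps^2\delta\tau)$, then \eqref{goal} holds with probability at least $1-\delta$ whenever
\[
d\ge\frac{4\ell'(q+1)}{\eps}\log\frac{64(q+1)}{\eps^2\delta^2},\qquad\ell'=r+48\ell q .
\]
\end{proposition*}

\begin{proof}
For $1\le i\le q$ put $t_i=2^{-i}s^2$. Let $\hat N^i$ be the estimator at level $t_i$, with independent noise and randomization at each level. Put $\hat N^0=0$ and $\Delta^i=\hat N^i-\hat N^{i-1}$. The numbers $a_{ij}=\|\Delta^i[j]\|_q$ satisfy
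\[
\sum_ja_{ij}^2\le(1+\sqrt2)^2\ell t_i\le6\ell t_i.
\]

Let $W_i$ consist of the observations and the randomization that define $\Delta^i$. Put
\[
v(I)=\|Z-\E(Z\mid X[I])\|^2,\qquad\Phi_i(I)=t_i\,\MI(N;W_i\mid X[I]),\qquad\Psi=v+\sum_{i=1}^q\Phi_i .
\]
Applied conditionally, \eqref{gsv} gives $\Phi_i\le v$. Hence $v\le\Psi\le(q+1)v$. Since $W_i$ and $X$ are independent given $N$, the chain rule gives
\[
\Phi_i(I)-\Phi_i(I+j)=t_i\iota_{ij},\qquad\iota_{ij}=\MI(X[j];W_i\mid X[I]).
\]

Fix $I$, and write $\tilde X=X-Y^I$ and $\tilde Z=Z-\E(Z\mid X[I])$. We bound the three parts of
\[
\E\langle\tilde X,\tilde Z\rangle=\E\langle\tilde X,\Pi\tilde Z\rangle+\sum_i\E\langle\tilde X,\Delta^i\rangle+\E\langle\tilde X,N-\hat N^q\rangle .
\]
Linear regression on $\tilde X[j]$ shows that
\begin{equation}\label{lin}
|\E(\tilde X[j]\tilde Z)|^2\le\cE_j(I)\{v(I)-v(I+j)\}.
\end{equation}
By Cauchy--Schwarz for the Frobenius norm, the first part is at most $\sqrt{r\,\cE\,\cG v}$. The last part is at most $\sqrt{\cE\,\ell t_q}$.

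For the middle part, truncate $\Delta^i[j]$ at $\pm2a_{ij}$ and call the result $\bar\Delta$. The truncation changes it by at most $2^{1-q/2}a_{ij}$ in $L^2$. By Pinsker's inequality,
\[
\E(\tilde X[j]\bar\Delta)\le\sqrt{\cE_j}\,\big\|\E(\bar\Delta\mid X[I+j])-\E(\bar\Delta\mid X[I])\big\|\le a_{ij}\sqrt{8\cE_j\iota_{ij}} .
\]
Summing over $j$ gives
\[
\E\langle\tilde X,\Delta^i\rangle\le\sqrt{48\ell\,\cE\,\cG\Phi_i}+2^{1-q/2}\sqrt{6\ell t_i\cE}.
\]
One more use of Cauchy--Schwarz yields
\begin{equation}\label{cov}
\E\langle\tilde X,\tilde Z\rangle\le\sqrt{\ell'\cE\,\cG\Psi}+\zeta\sqrt{\cE},\qquad\zeta=13s\sqrt\ell\,2^{-q/2}\le\eps\sqrt{\delta\tau}/8 .
\end{equation}

Call $I$ bad if $\cE(I)>(1+\eps)\sigma^2+\delta\tau$. For bad $I$ we have $\cE-\sigma^2\ge\eps\cE/2$ and $2\zeta\sqrt\cE\le\eps\cE/4$. Also
\[
\cE+v-2\E\langle\tilde X,\tilde Z\rangle=\|\tilde X-\tilde Z\|^2\le\sigma^2.
\]
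So \eqref{cov} gives
\[
2\sqrt{\ell'\cE\,\cG\Psi}\ge v+\eps\cE/4\ge\sqrt{\eps\cE v},\qquad\text{and hence}\qquad\cG\Psi\ge\frac{\eps\,\Psi}{4\ell'(q+1)} .
\]
Furthermore $\sqrt v\ge\sqrt\cE-\sigma\ge\eps\sqrt\cE/4$, so that $\Psi\ge\eps^2\delta\tau/16$ at every bad set.

If $I_d$ is bad, so are all its predecessors. Since $\Psi(\emptyset)\le4(q+1)\tau$, we conclude that
\[
\frac{\eps^2\delta\tau}{16}\,\mathbb P(I_d\text{ bad})\le\E[\Psi(I_d);\ I_d\text{ bad}]\le4(q+1)\tau\exp\Big(-\frac{\eps d}{4\ell'(q+1)}\Big).\qedhere
\]
\end{proof}

Inequality \eqref{gsv} controls second moments, but \eqref{den} requires $q$-th moments. The next lemma supplies them.

\begin{lemma*}
Let $q$ be even. Suppose that for each $T\subset\{1,\dots,k\}$ and each $j$ with $S_j\subset T$ there is a randomized estimator of $N[j]$, based on $N+\sqrt{qt}\,\xi$, with these properties:
\begin{itemize}
\item[i)] its error is a function of $V_T$, $\xi$ and its own randomization;
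\item[ii)] given $V_{S_j}$, its mean squared error is at most $\omega_j(V_{S_j})\mu_j(T)$, where $\|\omega_j\|_{q/2}\le\omega$;
\item[iii)] $\sum_{j:S_j\subset T}\mu_j(T)\le qt(a_0+a_1|T|)$.
\end{itemize}
Then \eqref{den} holds with $\ell=4\omega q^D(qa_0+ka_1)$.
\end{lemma*}

\begin{proof}
Let $O=N+\sqrt t\,\xi$, and draw fresh standard Gaussian vectors $\xi_1,\dots,\xi_q$ with average $\bar\xi$. The vectors $O+\sqrt{qt}(\xi_g-\bar\xi)$ are $q$ observations of $N$ with independent noises of variance $qt$.

Fix a partition $T_1,\dots,T_q$ of the factors. Apply the estimator for $(T_g\cup S_j,j)$ to the $g$-th observation, and let $\hat N[j]$ be a median of the $q$ results. Given $V_{S_j}$, their errors $x_1,\dots,x_q$ are independent. At least half of them are as large in absolute value as the error of the median, so
\[
|\hat N[j]-N[j]|^q\le\sum_{|F|=q/2}\ \prod_{g\in F}x_g^2 .
\]
Put $\bar\mu_j=q^{-1}\sum_g\mu_j(T_g\cup S_j)$. By Maclaurin's inequality, the conditional mean of the right side is at most $2^q(\omega_j\bar\mu_j)^{q/2}$. Thus $\|\hat N[j]-N[j]\|_q^2\le4\omega\bar\mu_j$.

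Now assign the factors to the $q$ parts independently and uniformly. Then
\begin{equation}\label{restr}
\E\bar\mu_j=q^{|S_j|}\,\E[\mu_j(T_1);\ S_j\subset T_1].
\end{equation}
Therefore $\E\sum_j\bar\mu_j\le q^D\cdot qt(a_0+a_1k/q)$, and some partition does at least as well as this average.
\end{proof}

It remains to verify the hypotheses in the two models. Put $u=qt$ and $J=\{j:S_j\subset T\}$. Constants may now depend on $D$ and $\beta$.

\medskip
\noindent\emph{Under H1.} Let $\Pi$ project on the range of $\Gamma$. Each $N[j]$ is then a sum of functions of at most $D$ factors. Expanding it in an orthonormal product basis and using Cauchy--Schwarz gives
\[
\|N[j]\|_\infty^2\le\|N[j]\|^2\sum_{|S|\le D}\beta^{-|S|}\le(1+k/\beta)^D\|N[j]\|^2.
\]
So we may take $s^2=4\tau(1+k/\beta)^D$.

Let $P$ project $\mathbb R^J$ on the column space of the submatrix of $\Gamma$ with rows in $J$. Then $(\mathrm{Id}-P)N[J]$ is a function of $V_T$. From $O=N[J]+\sqrt u\,\xi[J]$, estimate $N[J]$ by
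\[
PO+\E\big((\mathrm{Id}-P)N[J]\ \big|\ (\mathrm{Id}-P)O\big).
\]
Property i) holds. Let $\mu_j(T)$ be the mean squared error in coordinate $j$. Then ii) holds with $\omega_j=\beta^{-D}$. By \eqref{gsv},
\[
\sum_{j\in J}\mu_j(T)\le ur+2uH(V_T)\le u\{r+2|T|\log(1/\beta)\}.
\]
The Lemma gives $\ell=Cq^{D+1}(k+r)$.

\medskip
\noindent\emph{Under H2.} Take $\Pi=0$, so that estimating $N$ amounts to estimating $Z$. Put $c_j=\max|g_j|$. Conditioning on the signs shows that $\Var Z[j]\ge c_j^2/C$. Also $\|Z[j]\|_q\le c_j(Dq)^{D/2}$. So we may take
\[
s^2=4(Dq)^D\sum_jc_j^2\le Cq^D\tau,
\]
and then $\|Z\|^2\le s^2$.

We use a reference model with randomly shrunken factors $V_b'=\kappa_bV_b$. The $\kappa_b$ are independent, and $\log(1/\kappa_b)$ has density $(1+x)^{-2}$ on $x>0$. Let $\psi_j$ be the conditional mean of $f_j(V')$ given $O'=f(V')[J]+\sqrt u\,\xi[J]$. Let $\mu_j(T)$ be its mean squared error.

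To check iii), obtain $Q_b$ from $V_b'$ by keeping the sign and rounding $\log|V_b'|$ down to a multiple of $2^{-q}$. As $\log|V_b'|$ has a finite moment of order $1/2$, we have $H(Q_b)\le Cq$. Moreover $|f_j(V')-f_j(Q)|\le D2^{-q}|Z[j]|$, and $s^2\le2^qu$. Applying \eqref{gsv} given $Q_T$,
\[
\MI(V_T';O')\le H(Q_T)+D^24^{-q}s^2/(2u)\le C+Cq|T| .
\]
By \eqref{gsv} again, iii) holds with $a_0=C$ and $a_1=Cq$.

We now define the estimator of $Z[j]$. For $b\in T\setminus S_j$, draw $\kappa_b$ as above. For $b\in S_j$, draw $\log\kappa_b$ uniformly from the unit interval with right endpoint $-\frac12\log(4q)$. For $i\in J$ put $\theta_i=\prod_{b\in S_i}\kappa_b^{n_{ib}}\le1$, so that $f_i(\kappa V)=\theta_if_i(V)$. Multiply the $i$-th observation by $\theta_i$ and add fresh Gaussian noise of variance $u(1-\theta_i^2)$. The result is $f(\kappa V)[J]$ plus independent noise of variance $u$. Apply $\psi_j$ to it and divide by $\theta_j$. Property i) holds, and $\theta_j^{-2}\le Cq^D$.

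To check ii), we compare the law of $(\kappa V)_T$ given $V_{S_j}$ with the reference law. They differ only in the coordinates $b\in S_j$. In the reference model the sign of $V_b'$ is symmetric and independent of $\log|V_b'|$, whose density at $y$ is
\[
\sqrt{2/\pi}\int_y^\infty(1+z-y)^{-2}\exp(z-e^{2z}/2)\,dz\ \ge\ c\,(1+|y|)^{-2}\exp(-e^{2y}).
\]
The inequality follows by integrating over an interval of length $\frac12\log2$ starting at $\max(y,0)$. So coordinate $b$ contributes a density ratio of at most
\[
C\big(\log q+\big|\log|V_b|\big|\big)^2\exp\{V_b^2/(4q)\}.
\]
Since $|\log|V_b||$ has exponential tails, H\"older's inequality bounds the $L^{q/2}$ norm of this ratio by $Cq^2$. Hence ii) holds with $\omega=Cq^{3D}$, and the Lemma gives $\ell=Cq^{4D+1}k$.

\medskip
In both cases the condition on $2^q$ is met by an even $q$ of order $\log\{(k+r)/(\eps\delta)\}$. The Proposition then applies for $d\ge C\ell q^3/\eps$, which is the stated bound. \qed

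\subsection*{Proof of Theorem \ref{sharp}}

The lower bound was proved in Example 2. For the upper bound, relabel the added variables $1,\dots,n$ in order, and put $q=\lceil8\log(2\beta^{-D}/\delta)\rceil$. For $j\le n$ and $T\supset S_j$ let
\[
\mu_j(T)=H\big(X[j]\ \big|\ X[i]:\ i<j,\ S_i\subset T\big).
\]
By the chain rule, $\sum_{j:S_j\subset T}\mu_j(T)\le H(V_T)\le|T|\log(1/\beta)$. As in \eqref{restr}, some partition $T_1,\dots,T_q$ satisfies
\[
\sum_{j\le n}\bar\mu_j\le q^{D-1}k\log(1/\beta).
\]

Suppose that $n>4\beta^{-D}q^{D-1}k\log(1/\beta)$. Then $\bar\mu_j<\beta^D/4$ for some $j$. For each $g$, guess $X[j]$ by its most likely value given the $X[i]$ with $i<j$ and $S_i\subset T_g\cup S_j$. This guess is wrong with probability at most $\mu_j(T_g\cup S_j)$, because the entropy of a discrete law is at least one minus its largest atom.

Given any value of $V_{S_j}$, the $q$ guesses are independent and their average error probability is below $1/4$. By Hoeffding's inequality, the most frequent guess is wrong with probability at most $e^{-q/8}$. The squared range of $X[j]$ is at most $2\beta^{-D}\Var X[j]$. Therefore
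\[
\cE_j(\{1,\dots,j-1\})\le2\beta^{-D}e^{-q/8}\Var X[j]\le\delta\Var X[j],
\]
so $j$ could not have been added. \qed

\subsection*{Proof of Proposition \ref{angles}}

The matrices $R_J=\Sigma-\Sigma_{Y^J}=\mathrm{Cov}(X-Y^J)$ are positive semidefinite and decrease as $J$ grows. Inequality \eqref{lin} with $Z=X$ gives $\cE(J)\,\cG\cE(J)\ge\tr R_J^2\ge\|R_J\|_{\rm op}^2$. Summing the expected decreases over the $d$ steps, we find
\[
d\,\E\|R_{I'}\|_{\rm op}^2\le\cE(I)^2.
\]
Corollary 1 of \citet{YWS15} bounds the distance between aligned $i$-th eigenvectors by $2^{3/2}\|R_{I'}\|_{\rm op}/\gamma_i$ whenever $\gamma_i>0$. Thus $\gamma_i^2h^i(I')\le8\|R_{I'}\|_{\rm op}^2$ for every $i$, and the result follows. \qed

\end{document}
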